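# On near-best ℓ_p-approximate solutions of linear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

For $1\le p\le\infty$, a matrix $X$ solves $A\mathbf x=\mathbf b$ **within the factor** $c$ if $\|AX\mathbf b-\mathbf b\|_p\le c\,\min_{\mathbf x}\|A\mathbf x-\mathbf b\|_p$ for all $\mathbf b$. Miao and Ben-Israel obtained $c=1$ for real $m\times n$ matrices of rank $m-1$. We treat rank $m-k\ge1$. Let $q$ be the conjugate of $p$, let $\bar p=\max\{p,q\}$, and put

$$F_p(k,d)=\frac kd\big(1+(d-1)t^p\big)^{1/p}\big(1+(d-1)t^q\big)^{1/q},\qquad t=\sqrt{\frac{d-k}{k(d-1)}}\,.$$

Among the results for $k\ge2$:

(a) If $\bar p\ge5k$, then a generalized inverse of $A$, which is a convex combination of its basic inverses, achieves the factor $F_p(k,k(k+1)/2)$.

(b) For $k=2,3,7,23$ and $\bar p\ge10,11,16,36$ respectively, this is the exact worst-case factor over all such $A$. For $k=2$ it equals $\frac23(1+2^{1-p})^{1/p}(1+2^{1-q})^{1/q}$, an ℓ_p form of Grünbaum's constant $4/3$.

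(c) If $\mathbb R^k$ contains an equiangular tight frame of $d\ge2k$ vectors, then $F_p(k,d)$ is the exact worst-case factor for all $p$ in some nonempty open interval. This applies to infinitely many $k$.

**Key words:** Linear equations. ℓ_p-approximation. Generalized inverses. Projection constants. Equiangular tight frames.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}_{m-k}$, the subscript denoting rank, with $1\le k<m$. The equation

$$A\mathbf x=\mathbf b \tag{1.1}$$

is inconsistent for most $\mathbf b\in\mathbb R^m$, and one looks instead for a minimizer of $\|A\mathbf x-\mathbf b\|_p$, called an **ℓ_p-approximate solution**. Throughout, $1/p+1/q=1$, $\bar p:=\max\{p,q\}$ and $\bar q:=\min\{p,q\}$. Range and null space are written $R(\cdot)$ and $N(\cdot)$.

A **basic inverse** of $A$ is an $n\times m$ matrix obtained by inverting a nonsingular submatrix $A_{IJ}$ of order $m-k$, placing the result in position $(J,I)$, and filling in zeros. Let $\mathcal G(A)$ be the set of convex combinations $X$ of basic inverses which are $\{1,2,4\}$-inverses, that is,

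$$AXA=A,\qquad XAX=X,\qquad (XA)^T=XA .$$

This set is compact. It contains the Moore–Penrose inverse $A^\dagger$, see [2], [3], [4].

Miao and Ben-Israel [16] proved that for $k=1$ an ℓ_p-approximate solution can be chosen linearly in $\mathbf b$. For $1<p<\infty$ they gave a matrix in $\mathcal G(A)$ producing the one of least euclidean norm. They also showed by example that linearity fails for $k=2$. Our purpose is to determine by how much it fails.

Let $c_p(A,X)$ be the least $c\le\infty$ such that

$$\|AX\mathbf b-\mathbf b\|_p\le c\,\min_{\mathbf x}\|A\mathbf x-\mathbf b\|_p\qquad\text{for all }\mathbf b\in\mathbb R^m, \tag{1.2}$$

and define

$$c_p(A):=\inf_X c_p(A,X),\qquad \lambda_p(k,m):=\sup_{n,\ A\in\mathbb R^{m\times n}_{m-k}}c_p(A),\qquad \lambda_p(k):=\sup_{m>k}\lambda_p(k,m).$$

Thus [16] gives $\lambda_p(1)=1$. For real $1\le\kappa\le\nu$ with $\nu>1$ we put

$$F_p(\kappa,\nu):=\frac\kappa\nu\big(1+(\nu-1)t^p\big)^{1/p}\big(1+(\nu-1)t^q\big)^{1/q},\qquad t:=\sqrt{\frac{\nu-\kappa}{\kappa(\nu-1)}}\,. \tag{1.3}$$

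A factor belonging to an infinite exponent is read as 1, and $F_p(1,1):=1$.

An **equiangular tight frame**, or ETF$(k,d)$, consists of $d>k$ unit vectors $\mathbf v_i\in\mathbb R^k$ such that $\sum\mathbf v_i\mathbf v_i^T=(d/k)I$ and $|\mathbf v_i^T\mathbf v_j|$ is constant for $i\ne j$. The constant is the number $t$ of (1.3) for $(\kappa,\nu)=(k,d)$. Such frames exist for $d=k+1$; for $d=k(k+1)/2$ with $k=2,3,7,23$; and for $d=2k$ when $2k-1$ is a prime power congruent to 1 mod 4. See [10].

As recalled in § 2, $\lambda_p(k,m)$ is the largest relative projection constant of a $k$-dimensional subspace of $\ell_q^m$. The closest earlier results are the following.

- Lewis [15] proved $\lambda_p(k)\le k^{|1/2-1/p|}$.
- König, Lewis and Lin [13] proved $\lambda_1(k,m)\le F_1(k,m)$, with equality if and only if an ETF$(k,m)$ exists.
- The bound $\lambda_1(k)\le F_1(k,k(k+1)/2)$ was stated by König and Tomczak-Jaegermann [14] and proved by Deręgowska and Lewandowska [7], using ideas of Bukh and Cox [5]. It contains Grünbaum's conjecture $\lambda_1(2)=4/3$, first proved by Chalmers and Lewicki [6].

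These sharp bounds, and their recent developments [8], [18], concern the endpoint $\bar p=\infty$. We extend them to finite $\bar p$, under the restrictions listed below. We know of no earlier determination of $\lambda_p(k)$, for any $k\ge2$, on an interval of exponents.

- § 2 contains an upper bound from weighted least squares and a lower bound from frames.
- In § 3 we choose the weights by a fixed point argument, which is the main new step. It gives a bound for every $k$ and $p$ that equals 1 when $k=1$.
- In § 4 we obtain the factor $F_p(k,d)$, $d=\min\{m,k(k+1)/2\}$, when $m\ge2k$ or $k=2$ and $\bar p$ exceeds an explicit threshold. It is best possible when an ETF$(k,d)$ exists.
- In § 5 we show that every ETF$(k,d)$ with $d\ge2k$ determines $\lambda_p(k)$ on an interval of exponents.

## 2 Residuals

If $c_p(A,X)$ is finite, then taking $\mathbf b\in R(A)$ in (1.2) gives $AXA=A$. Whenever $AXA=A$, the matrix $T:=I-AX$ is a projector of rank $k$ with null space $R(A)$. Since $T\mathbf b=T(\mathbf b-A\mathbf x)$ for all $\mathbf x$,

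$$c_p(A,X)=\|T\|_p=\|T^T\|_q \tag{2.1}$$

in the operator norms. Every projector $T$ with null space $R(A)$ arises in this way, from $X=A^\dagger(I-T)$. Hence $c_p(A)$ is the least ℓ_q-norm of a projector onto $N(A^T)$. This connection is classical, see e.g. [9].

**Remark 2.1** The norm $\|I-AX\|_p$ is continuous in $(1/p,X)$, and $\mathcal G(A)$ is compact. Also $F_p(\kappa,\nu)$ is continuous in $(1/p,\kappa,\nu)$. The bounds below for $p=1$ and $p=\infty$ therefore follow by passing to the limit, and we prove them only for $1<p<\infty$.

For a positive probability vector $\mu\in\mathbb R^m$ write $\|\mathbf g\|_{r,\mu}:=(\sum\mu_j|g_j|^r)^{1/r}$ and $D:=\operatorname{diag}\mu$. As in [15], we project orthogonally after a change of density.

**Lemma 2.1** Let $1<p<\infty$, $W:=D^{1/2-1/p}$, $X_\mu:=(WA)^\dagger W$ and $L_\mu:=D^{-1/q}N(A^T)$. Then $X_\mu\in\mathcal G(A)$ and

$$c_p(A,X_\mu)\le\Phi(\mu):=\max_{\mathbf 0\ne\mathbf g\in L_\mu}\frac{\|\mathbf g\|_{p,\mu}\|\mathbf g\|_{q,\mu}}{\|\mathbf g\|_{2,\mu}^2}. \tag{2.2}$$

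**Proof.** The matrix $(WA)^\dagger$ is a convex combination of basic inverses of $WA$, and right multiplication by $W$ turns these into basic inverses of $A$. Moreover $X_\mu A=A^\dagger A$ and $X_\mu AX_\mu=X_\mu$. So $X_\mu\in\mathcal G(A)$.

We have $T=I-AX_\mu=W^{-1}PW$, where $P$ is the orthogonal projector onto $W^{-1}N(A^T)$. Put $\mathbf f:=D^{-1/p}\mathbf b$ and $\mathbf g:=D^{-1/p}T\mathbf b=D^{-1/2}PD^{1/2}\mathbf f$. Then $\mathbf g$ is the $\mu$-orthogonal projection of $\mathbf f$ onto $L_\mu$, so

$$\|\mathbf g\|_{2,\mu}^2=\sum\mu_jf_jg_j\le\|\mathbf f\|_{p,\mu}\|\mathbf g\|_{q,\mu}.$$

Therefore $\|T\mathbf b\|_p=\|\mathbf g\|_{p,\mu}\le\Phi(\mu)\|\mathbf f\|_{p,\mu}=\Phi(\mu)\|\mathbf b\|_p$. □

The lower bound is the usual trace argument, applied to the subspaces used in [13].

**Theorem 2.1** Let $2\le k<d\le m$, and suppose an ETF$(k,d)$ exists. Then $\lambda_p(k,m)\ge F_p(k,d)$ for all $1\le p\le\infty$.

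**Proof.** The Gram matrix of the frame is $I+tS$, where $S$ is symmetric with zero diagonal and entries $\pm1$ elsewhere. The matrix $P:=\frac kd(I+tS)$ is an orthogonal projector of rank $k$, whence $PS=(d-1)tP$. Put

$$a_r:=1+(d-1)t^r,\qquad U:=I+t^{q-1}S,\qquad V:=I+t^{p-1}S.$$

Then $PU=a_qP$ and $PV=a_pP$. The columns of $U$ have ℓ_p-norm $a_q^{1/p}$, and those of $V$ have ℓ_q-norm $a_p^{1/q}$.

Border $P,U,V$ with zeros to order $m$, and let $A:=I_m-P$. Any projector $T$ with null space $R(A)$ satisfies $TP=T$ and $\operatorname{tr}T=k$. Hence

$$k\,a_pa_q=\operatorname{tr}(TPUV)=\operatorname{tr}(V^TTU)\le d\,\|T\|_p\,a_q^{1/p}a_p^{1/q}.$$

This says that $\|T\|_p\ge F_p(k,d)$. □

## 3 A is an m × n matrix of rank m − k

**Definition 3.1** A **$k$-pair** $(K,\pi)$ consists of a positive probability vector $\pi$ and a real square matrix $K$ of the same order, not necessarily symmetric, with

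$$\operatorname{rank}K\le k,\qquad K_{ii}=1,\qquad |K_{ij}|\le1 .$$

We write $\mathrm E$ for the mean over $(i,j)$ with weights $\pi_i\pi_j$, and $s$ for the random variable $K_{ij}^2$. For any random variable $s$ with values in $[0,1]$ and $\mathrm Es>0$, let

$$\rho_p(s):=\frac{(\mathrm Es^{p/2})^{1/p}(\mathrm Es^{q/2})^{1/q}}{\mathrm Es}.$$

We now choose $\mu$ so that, apart from a small error, every coordinate carrying weight is a place where some maximizer in (2.2) has its largest entry.

**Theorem 3.1** Let $A\in\mathbb R^{m\times n}_{m-k}$ and $1<p<\infty$. There are $X\in\mathcal G(A)$ and a $k$-pair of order at most $m$ such that $c_p(A,X)\le\rho_p(s)$.

**Proof.** Let $\Delta$ be the simplex of probability vectors in $\mathbb R^m$, and fix $0<\varepsilon<1$. For $\pi\in\Delta$ put $\mu_j:=(1-\varepsilon)\pi_j+\varepsilon/m$. Let $H(\pi)$ be the set of indices $i$ for which some maximizer $\mathbf g$ in (2.2) satisfies

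$$g_i=\|\mathbf g\|_\infty=1. \tag{3.1}$$

This set is nonempty. Let $\Psi(\pi)$ be the face of $\Delta$ consisting of the vectors supported in $H(\pi)$.

For each $i$ the set $\{\pi:i\in H(\pi)\}$ is closed. Indeed, along a convergent sequence in this set, the maximizers satisfying (3.1) have a limit point. It satisfies (3.1) and lies in the limiting space $L_\mu$. It is a maximizer there, as one sees by comparing with $D^{-1/q}\mathbf y$ for each fixed nonzero $\mathbf y\in N(A^T)$.

It follows that $\Psi$ has a closed graph. By Kakutani's theorem [11], a closed-graph map from $\Delta$ to its nonempty convex subsets has a fixed point. So there is $\pi\in\Psi(\pi)$.

Form an $m\times m$ matrix $K$ whose $i$-th row is a maximizer satisfying (3.1) if $\pi_i>0$, and is zero otherwise. Its rows lie in $L_\mu$, so its rank is at most $k$. Every row $\mathbf g$ satisfies $\Phi(\mu)\|\mathbf g\|_{2,\mu}^2=\|\mathbf g\|_{p,\mu}\|\mathbf g\|_{q,\mu}$. Sum these equations with weights $\pi_i$. Lemma 2.1 and Hölder's inequality give

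$$c_p(A,X_\mu)\sum_{i,j}\pi_i\mu_jK_{ij}^2\le\Big(\sum_{i,j}\pi_i\mu_j|K_{ij}|^p\Big)^{1/p}\Big(\sum_{i,j}\pi_i\mu_j|K_{ij}|^q\Big)^{1/q}. \tag{3.2}$$

Let $\varepsilon\to0$ along a sequence for which $\pi$, $K$ and $X_\mu$ converge. In the limit $\mu=\pi$, $\operatorname{rank}K\le k$, $|K_{ij}|\le1$, and $K_{ii}=1$ whenever $\pi_i>0$. Deleting the indices with $\pi_i=0$ leaves a $k$-pair, and (3.2) becomes the assertion. □

The next lemma is a form of Welch's inequalities [19] that does not need symmetry. The comparison of trace and rank in its proof is familiar from [1], [5], [7].

**Lemma 3.1** Let $(K,\pi)$ be a $k$-pair of order at most $m$. Then

(a) $\mathrm Es\ge1/k$.

(b) $\mathrm E(s-\tau)^2\ge(1-\tau)^2/d$ for $0\le\tau\le1$ and every integer $d\ge\min\{m,k(k+1)/2\}$.

**Proof.** (a) Let $r=\operatorname{rank}K$. Factor $K_{ij}=\mathbf u_i^T\mathbf v_j$ with vectors in $\mathbb R^r$, choosing the basis so that $\sum\pi_j\mathbf v_j\mathbf v_j^T=I/r$. Then $\sum\pi_i\|\mathbf u_i\|_2^2=r\,\mathrm Es$, $\sum\pi_i\|\mathbf v_i\|_2^2=1$ and $\mathbf u_i^T\mathbf v_i=1$. Consequently

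$$0\le\sum_i\pi_i\|\mathbf u_i-\mathbf v_i\|_2^2=r\,\mathrm Es-1. \tag{3.3}$$

(b) Let $B_{ij}:=\sqrt{\pi_i\pi_j}\,K_{ij}^2$. Since $K_{ij}^2$ is the inner product of the symmetric matrices $\mathbf u_i\mathbf u_i^T$ and $\mathbf v_j\mathbf v_j^T$, we have $\operatorname{rank}B\le d$. Let $\sigma_1\ge\dots\ge\sigma_d$ be its nonzero singular values, followed by zeros if necessary. Then $\sum\sigma_j\ge\operatorname{tr}B=1$ and $\sum\sigma_j^2=\mathrm Es^2$. Testing $B$ on the unit vector $(\sqrt{\pi_i})$ gives $\sigma_1\ge\mathrm Es$. Therefore

$$\mathrm E(s-\tau)^2\ge(\sigma_1-\tau)^2+\sum_{j\ge2}\sigma_j^2\ge\frac1d\Big(\sum_j\sigma_j-\tau\Big)^2\ge\frac{(1-\tau)^2}d.\qquad\square$$

To bound $\rho_p(s)$ we compare $s$ with a two-valued variable, by the classical method of interpolating majorants [12]. For its use at the endpoint see [14], [18]. Since $\rho_p=\rho_q$ and $F_p=F_q$, it is enough to consider $p>2$.

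Fix $2<p<\infty$ and $1<\kappa<\nu$, and put $\tau:=t^2\in(0,1)$, with $t$ as in (1.3). Let $s_*$ equal 1 with probability $1/\nu$, and $\tau$ otherwise. With $M_r:=\mathrm Es_*^{r/2}$ we have $M_2=1/\kappa$ and $\rho_p(s_*)=F_p(\kappa,\nu)$. Define

$$G(x):=\frac{x^{p/2}}{pM_p}+\frac{x^{q/2}}{qM_q}-\kappa x,$$

$$\alpha:=-G'(\tau),\qquad \beta:=-\frac{G(1)-G(\tau)-G'(\tau)(1-\tau)}{(1-\tau)^2},$$

and define $Z$ by

$$-G(x)=\alpha\Big(x-\frac1\kappa\Big)+\beta\Big((x-\tau)^2-\frac{(1-\tau)^2}\nu\Big)+Z(x). \tag{3.4}$$

**Lemma 3.2**

(a) If $\mathrm EG(s)\le0$, then $\rho_p(s)\le F_p(\kappa,\nu)$. The second inequality is strict if the first is.

(b) $Z(x)=(1-x)(x-\tau)^2h(x)$, where $h$ is jointly continuous in $x\in[0,1]$ and $p$. If $\beta\ge0$, then $h>0$ on $[0,1]$.

(c) $\dfrac{\partial\log F_p}{\partial\kappa}=\dfrac\alpha{\kappa^2}$ and $\dfrac{\partial\log F_p}{\partial\nu}=\dfrac{\beta(1-\tau)^2}{\nu^2}$.

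**Proof.** (a) By the weighted arithmetic–geometric mean inequality,

$$\Big(\frac{\mathrm Es^{p/2}}{M_p}\Big)^{1/p}\Big(\frac{\mathrm Es^{q/2}}{M_q}\Big)^{1/q}\le\mathrm EG(s)+\kappa\,\mathrm Es .$$

Now use $F_p(\kappa,\nu)=\kappa M_p^{1/p}M_q^{1/q}$.

(b) The choice of $\alpha,\beta$ gives $Z'(\tau)=0$ and $Z(1)=Z(\tau)$. Since $\mathrm EG(s_*)=0$, (3.4) gives $\mathrm EZ(s_*)=0$, so $Z(1)=Z(\tau)=0$. The factorization follows, because $Z$ is analytic in $(x,p)$ for $x>0$ and continuous up to $x=0$.

Let $\beta\ge0$. The function $Z$ is a linear combination of $1,x^{q/2},x,x^{p/2},x^2$, where $0<q/2<1<p/2$. The coefficients of $x^{q/2}$ and $x^{p/2}$ are negative, and that of $x^2$ is nonpositive. Ordered by exponent, the coefficients thus have at most three sign changes, and three only if $Z(0)>0$.

By Descartes' rule for real exponents [17, Part V], the number of positive zeros, counted with multiplicity, is at most the number of sign changes. As $\tau,\tau,1$ are zeros, there are no others, and $Z(0)>0$. Hence $h(0)>0$ and $h$ does not vanish on $[0,1]$.

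(c) Let $s'$ be the two-valued variable belonging to a point $(\kappa',\nu')$ at distance $\epsilon$ from $(\kappa,\nu)$. Expand the logarithms of the three moments in $\rho_p(s')$, and then apply (3.4), noting that $\mathrm EZ(s')=O(\epsilon^2)$ by (b). This gives

$$\log\frac{F_p(\kappa',\nu')}{F_p(\kappa,\nu)}=\mathrm EG(s')+O(\epsilon^2)=-\alpha\Big(\frac1{\kappa'}-\frac1\kappa\Big)-\beta(1-\tau)^2\Big(\frac1{\nu'}-\frac1\nu\Big)+O(\epsilon^2).\qquad\square$$

**Theorem 3.2** Let $A\in\mathbb R^{m\times n}_{m-k}$, $1\le p\le\infty$ and $d=\min\{m,k(k+1)/2\}$. There is $X\in\mathcal G(A)$ with

$$c_p(A,X)\le\max\{F_p(\kappa,\nu):1\le\kappa\le k,\ \kappa\le\nu\le d\}. \tag{3.5}$$

**Proof.** Take $X$ and $s$ from Theorem 3.1. If $p=2$, then $\rho_p(s)=1$. The same holds if $k=1$, since then $s\equiv1$ by Lemma 3.1(a). So let $k\ge2$ and, by symmetry, $p>2$.

We have $F_p=1$ when $\kappa=1$ or $\kappa=\nu$. Otherwise $F_p>1$, by the strict form of Hölder's inequality. Hence a maximizer in (3.5) has $1<\kappa<\nu$, and either variable can be decreased slightly within the constraints. Lemma 3.2(c) shows that at this point $\alpha,\beta\ge0$, that $\alpha=0$ if $\kappa<k$, and that $\beta=0$ if $\nu<d$.

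By Lemmas 3.1 and 3.2(b), each of the three terms on the right of (3.4), evaluated at $s$, now has nonnegative mean. Lemma 3.2(a) completes the proof. □

**Remark 3.1** For $X\in\mathcal G(A)$, the residual of $X\mathbf b$ is $\mathbf r=(I-AX)\mathbf r_2$, where $\mathbf r_2=AA^\dagger\mathbf b-\mathbf b$ is the least squares residual. Since $R(X)=R(A^T)$, the vector $X\mathbf b$ is the solution of $A\mathbf x=\mathbf b+\mathbf r$ of least euclidean norm. For $k=1$ the bound (3.5) is 1. If also $1<p<\infty$, the optimal residual is unique, so $X$ is the matrix of [16].

**Remark 3.2** For $2<p<\infty$ and $1<\kappa<\nu$ we have $M_p<M_2$ and $M_q\le M_2^{q/2}$, so $F_p(\kappa,\nu)<\kappa^{1/2-1/p}$. Thus (3.5) is smaller than Lewis' bound whenever $k\ge2$ and $2<\bar p<\infty$.

## 4 Best factors for p near 1 and ∞

In this section and the next, $2\le k<d$ are integers, and $t,\tau,G,\alpha,\beta,h$ refer to $(\kappa,\nu)=(k,d)$. Put $y:=1/t>1$. We shall use the condition

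$$2y^{\bar q}+\frac{2d}{\bar p}\le y^2+1,\qquad\text{where } y^2=\frac{k(d-1)}{d-k}. \tag{4.1}$$

The left side decreases to $2y$ as $\bar p\to\infty$, and the condition fails at $\bar p=2$. So (4.1) says that $\bar p$ is at least a certain finite number greater than 2.

**Lemma 4.1** Let $2<p<\infty$.

(a) If $d\ge2k$, then $\alpha>0$. The same holds for $(k,d)=(2,3)$ under (4.1).

(b) If (4.1) holds, then $\beta>0$.

**Proof.** (a) Put $\omega(r):=(1-1/d)\tau^{r/2}/M_r=\big(1+y^r/(d-1)\big)^{-1}$. Differentiating $G$ shows that $\alpha$ has the sign of $2\omega(2)-\omega(p)-\omega(q)$.

Let $w:=y^2/(d-1)=k/(d-k)$ and $\xi:=y^{2-q}$. If $d\ge2k$, then $w\le1$. Since $p-2>2-q$,

$$\omega(p)+\omega(q)<\frac1{1+w\xi}+\frac1{1+w/\xi}=1+\frac{1-w^2}{1+w(\xi+1/\xi)+w^2}\le\frac2{1+w}=2\omega(2).$$

For $(k,d)=(2,3)$ we have $y=2$, and (4.1) forces $p>6$. Then $\omega(p)+\omega(q)<\frac1{33}+\frac12<\frac23=2\omega(2)$.

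(b) By definition,

$$-\beta(1-\tau)^2=\sum_{r\in\{p,q\}}\frac{1-\tau^{r/2}-\frac r2\tau^{r/2-1}(1-\tau)}{rM_r}.$$

The term $r=p$ is less than $d/p$, because $M_p>1/d$. Writing the other term by means of $y$, and using $q/p=q-1$, we get

$$-\beta(1-\tau)^2<\frac dp+\frac{d\,\big(y^q-1-\frac q2(y^2-1)\big)}{q\,(y^q+d-1)}=\frac d{y^q+d-1}\Big(y^q+\frac dp-\frac{y^2+1}2\Big)\le0.\qquad\square$$

**Theorem 4.1** Let $k\ge2$, $A\in\mathbb R^{m\times n}_{m-k}$, and let $d\ge\min\{m,k(k+1)/2\}$ be an integer. Assume that $d\ge2k$ or $(k,d)=(2,3)$, and that $p\in[1,\infty]$ satisfies (4.1).

(a) There is $X\in\mathcal G(A)$ such that, for every $\mathbf b\in\mathbb R^m$,

$$\|AX\mathbf b-\mathbf b\|_p\le F_p(k,d)\,\min_{\mathbf x}\|A\mathbf x-\mathbf b\|_p. \tag{4.2}$$

(b) If $m\ge d$ and an ETF$(k,d)$ exists, then $\lambda_p(k,m)=F_p(k,d)$.

(c) If $1<p<\infty$ and no ETF$(k,d)$ exists, then $c_p(A)<F_p(k,d)$.

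**Proof.** Take $X$ and $s$ from Theorem 3.1. In estimating $\rho_p(s)$ we may assume $p>2$. Lemma 4.1 gives $\alpha,\beta>0$. By Lemmas 3.1 and 3.2(b), the three terms on the right of (3.4) have nonnegative means at $s$. So (a) follows from Lemma 3.2(a), and then (b) follows from Theorem 2.1.

For (c), suppose $c_p(A)=F_p(k,d)$. Then all three means vanish, so $\mathrm Es=1/k$ and $s$ takes only the values $\tau$ and 1. By (3.3), $r=k$ and $\mathbf u_i=\mathbf v_i$. Thus $K$ is the Gram matrix of unit vectors with $\sum\pi_i\mathbf v_i\mathbf v_i^T=I/k$.

Merge vectors that agree up to sign, adding their weights. The remaining vectors are equiangular, and $1/k=\pi_i+(1-\pi_i)\tau$ for each $i$. Hence every weight is $1/d$, and the vectors form an ETF$(k,d)$. □

**Corollary 4.1** Let $k\ge2$ and $d=k(k+1)/2$.

(a) If $\bar p\ge5k$, the conclusion of Theorem 4.1(a) holds for every $m>k$.

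(b) In the following cases $\lambda_p(k)=F_p(k,d)$, and this value is attained for each $m\ge d$.

| $k$ | $d$ | range | $\lambda_p(k)$ |
|---|---|---|---|
| 2 | 3 | $\bar p\ge10$ | $\frac23(1+2^{1-p})^{1/p}(1+2^{1-q})^{1/q}$ |
| 3 | 6 | $\bar p\ge11$ | $\frac12(1+5^{1-p/2})^{1/p}(1+5^{1-q/2})^{1/q}$ |
| 7 | 28 | $\bar p\ge16$ | $\frac14(1+3^{3-p})^{1/p}(1+3^{3-q})^{1/q}$ |
| 23 | 276 | $\bar p\ge36$ | $\frac1{12}(1+11\cdot5^{2-p})^{1/p}(1+11\cdot5^{2-q})^{1/q}$ |

**Proof.** Here $y^2=k+2$, and either $d\ge2k$ or $(k,d)=(2,3)$. It remains to check (4.1).

(a) Since $\bar q\le10/9$, it suffices that $2(k+2)^{5/9}\le(4k+14)/5$. This holds at $k=2$, and the derivative of the left side is less than $4/5$ for $k\ge2$.

(b) At the four thresholds the left side of (4.1) is less than $4.93$, $5.94$, $9.96$, $25.81$. The right side is $5$, $6$, $10$, $26$. □

At $p=1$ the table gives the known values $4/3$, $(1+\sqrt5)/2$, $5/2$, $14/3$ of [6], [7], which were not used in the proof.

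**Corollary 4.2** Fix $p\ne2$. For all sufficiently large $k$ such that $2k-1$ is a prime power congruent to 1 mod 4,

$$\lambda_p(k,2k)=\tfrac12\big(1+(2k-1)^{1-p/2}\big)^{1/p}\big(1+(2k-1)^{1-q/2}\big)^{1/q}.$$

**Proof.** For $d=m=2k$, condition (4.1) reads $(2k-1)^{\bar q/2}\le k(1-2/\bar p)$. It holds for large $k$, since $\bar q<2<\bar p$. □

**Example 4.1** For $k=2$ and $p=10$, Lewis' bound is $2^{0.4}\approx1.320$. The exact value is $\lambda_{10}(2)\approx1.203$. It is attained by $A=(1,1,1)^T$, that is, by the problem of fitting a constant to three numbers.

The next example shows that some restriction on $p$ is necessary in Theorem 4.1.

**Example 4.2** Let $k=3$, $d=m=6$ and $p=3$. Theorem 2.1, applied to an ETF$(3,4)$, gives $\lambda_3(3,6)\ge F_3(3,4)>1.05$, whereas $F_3(3,6)<1.041$.

## 5 Best factors for intermediate p

If $d<k(k+1)/2$ and $m$ is unrestricted, Lemma 3.1(b) is not available. We replace it by a stability estimate.

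**Lemma 5.1** There is a constant $C$, depending only on $k$ and $d$, such that every $k$-pair, of any order, satisfies

$$\Big|\mathrm E(s-\tau)^2-\frac{(1-\tau)^2}d\Big|\le C\delta,\qquad \delta:=\Big(\mathrm Es-\frac1k\Big)+\mathrm E\big[(1-s)(s-\tau)^2\big].$$

**Proof.** All implied constants depend only on $k$ and $d$. Both terms of $\delta$ are nonnegative and the left side is at most 1, so we may assume that $\delta$ is below any fixed positive constant.

Put $\gamma:=1-\tau$. Let $\chi_{ij}=1$ if $K_{ij}^2>(1+\tau)/2$, and $\chi_{ij}=0$ otherwise. Checking the two cases shows that, pointwise,

$$\big|(s-\tau)^2-\gamma^2\chi\big|+(s-\tau-\gamma\chi)^2=O\big((1-s)(s-\tau)^2\big). \tag{5.1}$$

It is therefore enough to prove $\mathrm E\chi=1/d+O(\delta)$.

*Step 1: passing to unit vectors.* For small $\delta$, (3.3) gives $r=k$ and $\sum\pi_i\|\mathbf u_i-\mathbf v_i\|_2^2\le k\delta$. Put $\mathbf z_i:=\mathbf v_i/\|\mathbf v_i\|_2$. Since $\mathbf u_i^T\mathbf v_i=1$,

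$$\|\mathbf v_i-\mathbf z_i\|_2\le\big|\|\mathbf v_i\|_2-\|\mathbf v_i\|_2^{-1}\big|=|\mathbf z_i^T(\mathbf v_i-\mathbf u_i)|\le\|\mathbf v_i-\mathbf u_i\|_2 .$$

Hence

$$K_{ij}-\mathbf z_i^T\mathbf z_j=(\mathbf u_i-\mathbf z_i)^T\mathbf v_j+\mathbf z_i^T(\mathbf v_j-\mathbf z_j)$$

has mean square $O(\delta)$. So has $K_{ij}^2-(\mathbf z_i^T\mathbf z_j)^2$. Define

$$\eta_{ij}:=(\mathbf z_i^T\mathbf z_j)^2-\tau-\gamma\chi_{ij},\qquad e_i:=\sum_j\pi_j\eta_{ij}^2\le1 .$$

By (5.1), $\sum\pi_ie_i=O(\delta)$.

For every $i$ we have $\sum_j\pi_j(\mathbf z_i^T\mathbf v_j)^2=1/k=\tau+\gamma/d$. Replacing $\mathbf v_j$ by $\mathbf z_j$ changes this sum by $O(\sqrt\delta)$. Therefore

$$\Big(\sum_j\pi_j\chi_{ij}-\frac1d\Big)^2=O(\delta+e_i). \tag{5.2}$$

*Step 2: the mass of balls.* The function

$$\operatorname{dist}(i,j):=\sqrt{\big(1-(\mathbf z_i^T\mathbf z_j)^2\big)/\gamma}$$

satisfies the triangle inequality, being a multiple of the Frobenius distance between $\mathbf z_i\mathbf z_i^T$ and $\mathbf z_j\mathbf z_j^T$. Its square is $1-\chi_{ij}-\eta_{ij}/\gamma$.

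Let $B$ be a closed ball with center $i$ and radius in $[\frac1{10},\frac35]$, and write $\pi(B)=\sum_{j\in B}\pi_j$. If $\chi_{ij}$ differs from the indicator of $j\in B$, then $|\eta_{ij}|\ge\gamma/100$. Together with (5.2) this yields

$$\pi(B)=\sum_j\pi_j\chi_{ij}+O(e_i),\qquad\Big(\pi(B)-\frac1d\Big)^2=O(\delta+e_i). \tag{5.3}$$

Call $i$ **good** if $e_i\le e_0$. For a sufficiently small constant $e_0>0$ and small $\delta$, every such ball about a good index has mass within $1/(4d^2)$ of $1/d$. The remaining indices have total mass $\theta=O(\delta)$, and we may assume $\theta\le1/(4d^2)$.

*Step 3: counting clusters.* Two good indices cannot be at a distance in $(\frac15,\frac12]$. Otherwise their balls of radius $\frac1{10}$ would be disjoint and contained in the ball of radius $\frac35$ about one of them, contradicting the mass estimates. So $\operatorname{dist}\le\frac15$ is an equivalence relation on the good indices.

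Let $B_i$ be the ball of radius $\frac15$ about $i$. The class of a good $i$ has mass within $\theta$ of $\pi(B_i)$, hence within $1/(2d^2)$ of $1/d$. The classes have total mass $1-\theta$, so there are exactly $d$ of them. Denote their masses by $w_1,\dots,w_d$.

Averaging the second estimate of (5.3) over the good indices gives $\sum_l w_l(w_l-1/d)^2=O(\delta)$. Since $w_l\ge1/(2d)$,

$$\sum_lw_l^2=\sum_l\Big(w_l-\frac1d\Big)^2+\frac{2(1-\theta)}d-\frac1d=\frac1d+O(\delta).$$

Finally, the first estimate of (5.3) gives

$$\mathrm E\chi=\sum_i\pi_i\,\pi(B_i)+O(\delta)=\sum_lw_l^2+O(\delta)=\frac1d+O(\delta).\qquad\square$$

**Theorem 5.1** Let $k\ge2$ and $d\ge2k$ be integers. There is a nonempty open interval $\mathcal P\subset(2,\infty)$, depending only on $k$ and $d$, with the following property. If $\bar p\in\mathcal P$, then for every $m>k$ and every $A\in\mathbb R^{m\times n}_{m-k}$ some $X\in\mathcal G(A)$ satisfies (4.2). If in addition an ETF$(k,d)$ exists, then

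$$\lambda_p(k)=F_p(k,d)\qquad\text{whenever }\bar p\in\mathcal P.$$

**Proof.** We first show that $\beta<0$ for $p$ slightly greater than 2. Put $\epsilon:=\frac12-\frac1p$ and $\phi(v):=v\log M_{1/v}$, with the moments taken at $(k,\nu)$. Then

$$\log F_p(k,\nu)=\phi(\tfrac12+\epsilon)+\phi(\tfrac12-\epsilon)-2\phi(\tfrac12).$$

The number $\phi''(\frac12)$ is 8 times the variance of $\frac12\log s_*$ under the distribution reweighted by $ks_*$. That distribution gives mass $a:=k/\nu$ to the value 1, and mass $1-a$ to the value $(1-a)/(k-a)$. Thus

$$\log F_p(k,\nu)=2a(1-a)\Big(\log\frac{k-a}{1-a}\Big)^2\epsilon^2+O(\epsilon^4).$$

By analyticity this expansion may be differentiated in $\nu$. The coefficient of $\epsilon^2$ has a positive derivative in $a$ on $(0,\frac12]$. Hence $\partial F_p/\partial\nu<0$ at $\nu=d$ for small $\epsilon>0$, and $\beta<0$ by Lemma 3.2(c).

For large $p$, Lemma 4.1(b) gives $\beta>0$. So $\beta=0$ at some $p_*\in(2,\infty)$. At $p_*$ we have $\alpha>0$ by Lemma 4.1(a), and $h>0$ on $[0,1]$ by Lemma 3.2(b). By continuity there are $c>0$ and an open interval $\mathcal P$ about $p_*$ on which

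$$\alpha\ge c,\qquad \min_{[0,1]}h\ge c,\qquad C|\beta|\le c,$$

where $C$ is the constant of Lemma 5.1. For $p\in\mathcal P$ and every $k$-pair, (3.4) now gives

$$-\mathrm EG(s)\ge c\delta-C|\beta|\delta\ge0 .$$

Therefore $\rho_q(s)=\rho_p(s)\le F_p(k,d)$. Theorems 3.1 and 2.1 finish the proof. □

**Remark 5.1** Taking $d=2k$, with $2k-1$ a prime congruent to 1 mod 4, determines $\lambda_p(k)$ on an interval for infinitely many $k$. We have not estimated the length of these intervals.

**Remark 5.2** Our results do not determine $\lambda_p(k)$ for all $p$. In particular, we do not know whether the formula for $\lambda_p(2)$ in Corollary 4.1 holds throughout $2<\bar p<10$. Also, for $k\ge2$ the matrix $X$ comes from a fixed point, and we have no closed formula for its weights comparable to that of [16].
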